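# The spectrum of avalanche exponents in critical neuronal circuits with polynomial feed-forward input

Claude

*Autonomous unpublished manuscript*

## Abstract

Input delivered during a neuronal avalanche can change the exponent of the size distribution. Das and Levina showed that input proportional to the undriven activity turns the exponent 3/2 into 5/4, whatever its strength. The value measured in task-performing primates is close to 1.3. Here we determine how far this mechanism can be extended. We consider finitely many critical, fully connected populations, each driven by a polynomial in the current activities with non-negative coefficients and no constant term. In the limit of large populations, a feedback loop rules out every power law with exponent above 1. Without loops, the probability of size $k$ lies between constant multiples of $k^{-\tau}(\log k)^\kappa$, where $\tau$ is rational and independent of the input strengths. The same bounds hold for populations of at least $k^2$ neurons. For every degree of the polynomials we find the exact set of attainable exponents. For degree at most two, it consists of all rationals in $(1,5/4]$ and the isolated values $3/2,\ 4/3,\ 23/18,\ 34/27,\dots$, which converge to 5/4. The exponent 1.3 is attained from degree three onwards.

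## 1 Introduction

The sizes of spontaneous neuronal avalanches follow a power law with exponent near 3/2 [2], the value for a critical branching process. During task performance, an exponent of about 1.3 was reported [3]. Das and Levina [1] explained such a decrease by relaxing the separation of timescales. In their levels model, a pre-avalanche is followed by a proportional number of inputs, which start an aftershock. They proved that the probability of total size $k$ is of order $k^{-5/4}$ in a network of $N\ge k^2$ neurons. The exponent does not depend on the input strength, so the input needs no tuning.

Repeating this construction gives the dyadic values $3/2,\ 5/4,\ 9/8,\dots$. Such hierarchies go back to the work of Foster and Ney on decomposable branching processes [4]. They also occur in coupled directed percolation [5] and in positive systems of algebraic equations [6]. Recently Sornette, Lippiello and Petrillo [7] derived this series of size exponents for linearly coupled critical components with finite offspring variance. None of these values lies strictly between 5/4 and 3/2.

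Intermediate values can be produced with a continuous parameter. Examples are the tail index of the offspring distribution [7] and the rate of a constant drive [8]. The exponent then moves with that parameter. Nonlinear drives of the levels model were explored numerically in [9]. These results leave open which exponents are compatible with the central property of [1], independence of the input strength.

We answer this question for excitatory polynomial input. A product of activities describes a synaptic pathway that responds to coincident spikes, and the degree of the polynomial is the number of spikes that must coincide. Such input destroys the independence between families of spikes, so the generating functions of the linear theory are unavailable. We instead reduce the exponent to a piecewise linear optimization problem. We then find all its possible values, by constructing circuits for some exponents and proving that the others cannot occur.

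## 2 Models

### 2.1 Circuits of levels models

A *circuit* consists of $n$ *stages*. Each stage is a critical levels model with $N$ neurons and $N+1$ energy levels. A neuron fires when it reaches the top level, and it fires at most once. Each spike raises the other neurons of the same stage by one level at the next time step.

Let $Z_j(t)$ be the number of spikes in stage $j$ at time $t$. A stimulus sets $Z(0)$ to a fixed non-zero vector. All other neurons start at independent uniform levels in $\{1,\dots,N\}$.

The input to stage $j$ is described by a polynomial
$$F_j(z)=\sum_{p\in M_j}\phi_{j,p}\,z_1^{p_1}\cdots z_n^{p_n},\qquad \phi_{j,p}>0,$$
where $M_j$ is a finite subset of $\mathbb N_0^n\setminus\{0\}$. Each neuron of stage $j$ that has not fired is independently forced to fire at time $t+1$ with probability $1-e^{-F_j(Z(t))/N}$. We call the $\phi_{j,p}$ the *input strengths*. The *degree* of the circuit is the largest degree of the $F_j$. A stage with $F_j=0$ is a *source*, and the other stages are *driven*.

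We draw an edge $i\to j$ if $z_i$ occurs in $F_j$. The circuit is *feed-forward* if this graph has no directed cycle, where an edge $j\to j$ counts as a cycle. The avalanche size $S_N$ is the total number of spikes in all stages.

### 2.2 The branching limit

As $N\to\infty$, the dynamics becomes the following. Given the past, the $Z_j(t+1)$ are independent and
$$Z_j(t+1)\sim\mathrm{Poisson}\big(Z_j(t)+F_j(Z(t))\big).\tag{1}$$
We write $S=\sum_{t,j}Z_j(t)$ for the size and $D=\min\{t:Z(t)=0\}$ for the duration in this limit.

We assume that every stage has a positive probability of ever being active. Any other stage can be deleted, together with the monomials that contain it. In particular, every source is active at time 0.

The mechanism of [1] corresponds to $F_1=0$, $F_2=\phi z_1$ and $Z(0)=(1,0)$. Stage 1 carries the pre-avalanche and stage 2 the aftershock. The number of inputs is Poisson here, whereas it is binomial in [1].

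## 3 Results and interpretation

We write $f\asymp g$ if $f/g$ lies between two positive constants for all large values of the argument.

### 3.1 Impact of feed-forward input

For every feed-forward circuit there are a rational $\tau\in(1,3/2]$ and an integer $\kappa\ge0$ such that
$$P(S=k)\asymp k^{-\tau}(\log k)^\kappa,\qquad P(D>t)\asymp t^{-2(\tau-1)}(\log t)^\kappa \tag{2}$$
(Theorems C.3 and C.5). Both numbers depend only on which monomials are present. The input strengths affect only the constants. The size estimate also holds for $S_N$, uniformly in $N\ge k^2$ (Theorem E.1). This is the range treated in [1].

The simplest new case has two sources and $F_3=\phi z_1z_2$. The intuition is as follows. Both sources survive for a time $T$ with probability about $T^{-2}$, and each then has about $T$ spikes per step. They deliver about $T^3$ inputs, which cause about $T^6$ spikes. This gives $\tau=4/3$.

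In the same way, three sources and $F_4=\phi z_1^2z_2z_3$ give $\tau=1.3$. Logarithms do occur: two sources with $F_3=\phi z_1$ and $F_4=\phi z_2z_3$ give $k^{-5/4}\log k$.

### 3.2 The attainable exponents

The exponents of feed-forward circuits of degree at most $d$ form exactly the set
$$\left(\mathbb Q\cap\Big(1,\ \frac32-\frac1{2d}\Big]\right)\ \cup\ \left\{\frac32-\frac1{2d}+\frac1{2d(d+1)^m}:\ m=0,1,2,\dots\right\}\tag{3}$$
(Theorem D.3). Each of them is attained by a circuit with $\kappa=0$.

| Degree at most | Isolated exponents | All rationals in |
|---|---|---|
| 1 | 3/2, 5/4, 9/8, … | none |
| 2 | 3/2, 4/3, 23/18, … | (1, 5/4] |
| 3 | 3/2, 11/8, 43/32, … | (1, 4/3] |

The first row is the known dyadic series. The second shows that, with pairwise coincidences, 5/4 is the boundary between a dense and a discrete spectrum. No quadratic circuit, however many stages it has, gives an exponent in $(4/3,3/2)$ or in $(23/18,4/3)$. The latter interval contains 1.3. If the degree is unrestricted, the attainable exponents are exactly the rationals in $(1,3/2]$.

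### 3.3 Input with feedback

If the graph contains a cycle, then in the branching limit $P(S>k)\ge c(\log k)^{-n}$ for large $k$, with $S=\infty$ allowed (Theorem E.2). The tail is then heavier than every negative power of $k$. So allowing cycles adds no power-law tails with $\tau>1$ to the list (3).

## 4 Conclusion

The property discovered by Das and Levina, a new exponent that is insensitive to the input strength, extends to every rational value between 1 and 3/2. Values close to 3/2 require coincidences of high order. A feed-forward circuit of degree $d$ that lowers the exponent at all lowers it by at least $1/(2d+2)$, and this bound is attained. By (2), no such circuit produces an exponent above 3/2 or changes the ratio 2 between the tail exponents of duration and size.

These statements concern exactly critical stages, excitatory input and avalanches that remain separated. Inhibition and saturating input, such as the constant drive of [8], are outside our class. Our estimates hold up to constant factors. A measured exponent of about 1.3 also does not identify a circuit, since 4/3 and 23/18 are both close to it.

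## 5 Appendix

We write $|x|=\sum_ix_i$ for non-negative vectors and $a\wedge b=\min(a,b)$. Positive constants $c,C$ may change from line to line. They may depend on the circuit and on $Z(0)$, but never on $x,t,k$ or $N$. Except in Theorem E.2, the circuit is feed-forward. We number its stages so that $i\to j$ implies $i<j$.

### A. The scaling profile

**Definition A.1.** For $x\in[0,\infty)^n$ and $s\in[0,\infty]$, define successively for $j=1,\dots,n$:
$$e_p=\min\{\ell_i:p_i>0\}\quad(p\in M_j),$$
$$y_j(s)=\max_{p\in M_j}\Big[s\wedge e_p+\sum_ip_i\,v_i(s\wedge e_p)\Big],$$
$$b_j=y_j(\infty),\qquad \ell_j=b_j+x_j,\qquad v_j(s)=\max\{y_j(s),\ s\wedge\ell_j\}.$$
For a source, $y_j=0$. Put
$$\Lambda(x)=\max_j\ell_j,\qquad \lambda=\max_{|x|=1}\Lambda(x),\qquad \tau=1+\frac1{2\lambda}.$$
Let $\kappa$ be the dimension of the set $\{x:|x|=1,\ \Lambda(x)=\lambda\}$.

These quantities describe an avalanche on a logarithmic scale. At log-time $s$, stage $j$ has accumulated input $y_j(s)$ and has reached activity $v_j(s)$. The input alone keeps it alive until $b_j$. It survives by chance until $\ell_j$, and $x_j$ is the cost of this in log-probability.

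**Remark.** The following facts follow from the definition by induction.

**i.** All the functions are non-decreasing in $s$ and $x$. Moreover $v_j(0)=y_j(0)=0$ and $s\wedge\ell_j\le v_j(s)\le\ell_j$.

**ii.** We have $e_p\le b_j$ for $p\in M_j$. Using a monomial that attains $b_j$, we also get $y_j(s)\ge s\wedge b_j$. Hence $v_j(s)=y_j(s)\ge s$ for $s\le b_j$, and $v_j(s)=s$ for $b_j\le s\le\ell_j$. For all $s$ we have $v_j(s)\le y_j(s)+x_j$.

**iii.** The functions are built from sums, maxima and minima. They are therefore Lipschitz, positively homogeneous and piecewise linear in $(s,x)$, with integer coefficients. The value $b_j$ depends only on $x_1,\dots,x_{j-1}$. Since $\ell_j\ge x_j$, we have $\lambda\ge1$.

From now on $B=2n+1$.

**Lemma A.2.** *The number $\lambda$ is rational, and*
$$Q(L):=\sum_{x\in\mathbb N_0^n,\ \Lambda(x)\ge L}B^{-|x|}\ \asymp\ L^\kappa B^{-L/\lambda}.$$

*Proof.* Divide $\{|x|=1\}$ into finitely many simplices with rational vertices, on each of which $\Lambda$ is linear. The maximum is attained at a vertex, so it is rational.

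Since $\Lambda$ is Lipschitz, replacing the sum by an integral costs only a constant factor and a bounded shift of $L$. On the cone over a simplex with vertices $w_1,\dots,w_n$, write $x=\sum\xi_iw_i$. The integral over this cone is a constant times $P(\sum\Lambda(w_i)\xi_i\ge L)$, where the $\xi_i$ are independent exponential variables of rate $\ln B$.

If exactly $m\ge1$ of the values $\Lambda(w_i)$ equal $\lambda$, this probability is of order $L^{m-1}B^{-L/\lambda}$. Indeed, these $m$ terms sum to a gamma variable, and the remaining terms have exponentially lighter tails. If no value equals $\lambda$, the probability is exponentially smaller. The largest $m$ that occurs is $\kappa+1$. ∎

### B. A single stage with prescribed input

Let $W(0)$ and $f(t)\ge0$ be deterministic, and let $W(t+1)\sim\mathrm{Poisson}(W(t)+f(t))$. This is a critical branching process with immigration. Assume that $f(t)=0$ for $t\ge t_1$. Put $I(t)=W(0)+\sum_{u<t}f(u)$ and $I=I(\infty)$.

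Let $q_t$ be the probability that the family of one spike survives $t$ steps. Then $q_{t+1}=1-e^{-q_t}$. The inequality $1/(1-e^{-q})\ge1/q+1/2$ gives
$$q_t\le2/t.\tag{4}$$

**Lemma B.1.** *Let $T\ge1$ and $t,r\ge0$ be integers.*

**i.** *If $r\ge1$, then $\mathbb E\,W(t)^r\le C_r\,I(t)\,(I(t)+t)^{r-1}$.*

**ii.** *If $t_1\le T$, then $\mathbb E[W(t)^r;\,W(2T)>0]\le C_r\,(I/T)\,(I(t)+t)^r$.*

**iii.** *If $t_1+T\le t_2\le BT$, then with probability at least $\min(1,I/T)/(4B+4)$ we have $W(u)\ge\max(I,T)/4$ for all $u\in[t_1+T,t_2]$.*

*Proof.* **i.** The case $t=0$ is trivial. For $t\ge1$ put $\theta_0=\theta=1/(4(I(t)+t))$ and $\theta_{u+1}=e^{\theta_u}-1$. Since $e^w-1\le w+w^2$ on $[0,1]$, induction gives $\theta_u\le\theta+4u\theta^2\le2\theta$ for $u\le t$. Conditioning backwards in time,
$$\mathbb Ee^{\theta W(t)}=\exp\Big(\theta_tW(0)+\sum_{u<t}\theta_{t-u}f(u)\Big)\le e^{2\theta I(t)}\le1+4\theta I(t).$$
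Therefore $\theta^r\,\mathbb EW(t)^r/r!\le4\theta I(t)$.

**ii.** For $t\le T$, (4) bounds the conditional probability of $W(2T)>0$, given the history up to $t$, by $2(W(t)+I)/T$. Now apply part i. This also settles the case $r=0$. For $t>T$ and $r\ge1$, part i suffices because $I(t)/(I(t)+t)\le I/T$.

**iii.** We may assume $I>0$. Put $h=\max(I,T)$. We have $\mathbb EW(t_2)=I$ and $\mathbb EW(t_2)^2\le I^2+t_2I\le(B+1)Ih$. Let $\sigma$ be the first time $u\ge t_1+T$ with $W(u)<h/4$. From time $t_1$ on, $W$ is a martingale absorbed at zero. Hence
$$\mathbb E[W(t_2);\sigma\le t_2]=\mathbb E[W(\sigma);\sigma\le t_2]\le\frac h4\,P(W(t_1+T)>0)\le\frac h4\min\Big(1,\frac{2I}T\Big)\le\frac I2.$$
By Cauchy–Schwarz, $P(\sigma>t_2)\ge(I/2)^2/((B+1)Ih)$. ∎

### C. Avalanche statistics

Let $\mathcal H_j$ be the $\sigma$-algebra generated by the complete histories of the stages $i<j$. Given $\mathcal H_j$, stage $j$ is a process as in Section B with $f(t)=F_j(Z(t))$. We denote its accumulated input by $I_j(t)$.

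We assign to each avalanche a random *type* $X\in\mathbb N_0^n$. Successively, with $b_j=b_j(X_1,\dots,X_{j-1})$, put
$$X_j=\min\{a\in\mathbb N_0:\ Z_j(2^jB^{b_j+a})=0\}.$$
Then almost surely $X_j$ is finite and
$$Z_j(t)=0\quad\text{for all }t\ge2^jB^{\ell_j(X)}.\tag{5}$$
Indeed, by induction the monomial $p$ of $F_j$ vanishes for $t\ge2^{j-1}B^{e_p}$. Thus stage $j$ has no input from time $2^{j-1}B^{b_j}$ on. It then dies out and stays silent.

**Lemma C.1.** *For all $x\in\mathbb N_0^n$ and $j\le n$,*
$$P(X_1=x_1,\dots,X_j=x_j)\le CB^{-(x_1+\dots+x_j)},\qquad \mathbb E[S;X=x]\le CB^{2\Lambda(x)-|x|}.$$

*Proof.* Evaluate the profile at $x$. Write $A_j=\{X_1=x_1,\dots,X_j=x_j\}$, $\pi_j=B^{-(x_1+\dots+x_j)}$ and $s(t)=\log_B\max(t,1)$. We show by induction on $j$ that
$$\mathbb E[Z_i(t)^r;A_j]\le C_r\,\pi_j\,B^{r\,v_i(s(t))}\qquad(i\le j,\ \ t,r\in\mathbb N_0).\tag{6}$$

Let $\|\cdot\|_r$ be the $L^r$ norm for the measure $\pi_{j-1}^{-1}P(\,\cdot\,\cap A_{j-1})$. For $j=1$ this measure is $P$, and in general its mass is bounded by the induction hypothesis.

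On $A_{j-1}$, the monomial $p$ of $F_j$ is non-zero at no more than $CB^{s(t)\wedge e_p}$ times $u<t$. These times satisfy $s(u)\le(s(t)\wedge e_p)+n$. The inequalities of Hölder and Minkowski, with the Lipschitz property of the $v_i$, give for $r\ge1$
$$\|I_j(t)\|_r\le C_rB^{y_j(s(t))},\qquad\|I_j(\infty)\|_r\le C_rB^{b_j}.\tag{7}$$

On $A_{j-1}$ we also have
$$\mathbb E[Z_j(t)^r;X_j=x_j\mid\mathcal H_j]\le C_rB^{-x_j}\big(1+B^{-b_j}I_j(\infty)\big)(I_j(t)+t)^r.\tag{8}$$
For $x_j=0$ this follows from Lemma B.1.i. For $x_j\ge1$, the event $X_j=x_j$ implies $Z_j(2T)>0$ with $T=2^{j-1}B^{b_j+x_j-1}$, so Lemma B.1.ii applies.

Consider (6) with $i=j$. By (5), only times $t\le2^jB^{\ell_j}$ matter. For these, (7) gives $\|I_j(t)+t\|_r\le C_rB^{v_j(s(t))}$. Integrating (8) with Cauchy–Schwarz proves (6). For $i<j$, multiply the case $r=0$ of (8) by $Z_i(t)^r$ and integrate in the same way.

The first claim of the lemma is (6) with $r=0$. For the second, take $r=1$ and $j=n$, use $v_i\le\ell_i$, and sum over $i$ and over $t\le2^iB^{\ell_i}$. ∎

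**Lemma C.2.** *For each $x\in\mathbb N_0^n$ there is an event of probability at least $cB^{-|x|}$ on which*
$$S\ge cB^{2\Lambda(x)},\qquad D>B^{\Lambda(x)},\qquad\max_j|X_j-x_j|\le C.$$

*Proof.* Evaluate the profile at $x$. Let $\Sigma$ consist of 0 and all the $b_i$ and $\ell_i$. It has at most $2n+1$ elements, all integers. Let $G_j$ be the event that
$$Z_j(t)\ge\varepsilon_jB^{v_j(s)}\quad\text{for all }s\in\Sigma\cap[0,\ell_j]\text{ and }t\in[2jB^s,B^{s+1}].$$
We first show that constants $\varepsilon_j>0$ can be chosen so that
$$P(G_j\mid\mathcal H_j)\ge cB^{-x_j}\quad\text{on }G_1\cap\dots\cap G_{j-1}.\tag{9}$$

We treat the scales $s\in\Sigma\cap[0,\ell_j]$ in increasing order, each time conditioning on success at the earlier scales. Put $T=B^s$. If $s=0$, put $t_0=0$. Otherwise let $s'$ be the preceding scale and put $t_0=B^{s'+1}\le T$.

Restart stage $j$ at time $t_0$, and set its input to zero from time $(2j-1)T$ on. This can only decrease its activity. By Lemma B.1.iii, with probability at least $c\min(1,I/T)$ we have $Z_j\ge\max(I,T)/4$ throughout $[2jT,BT]$, where
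$$I=Z_j(t_0)+\sum_{t_0\le t<(2j-1)T}F_j(Z(t)).$$

Suppose that $p\in M_j$ and $e_p\ge s$. Then $j\ge2$, and the events $G_i$ bound all factors of $p$ at the $T$ times in $[(2j-2)T,(2j-1)T)$. Hence
$$I\ge cB^{\,s+\sum_ip_iv_i(s)}.\tag{10}$$

There are three cases.

- **$s=0$.** We have $I\ge c$, by (10) for a driven stage and by $Z_j(0)\ge1$ for a source. The step succeeds with probability at least $c$.
- **$0<s\le b_j$.** Let $p$ attain $y_j(s)$. If $e_p\ge s$, then (10) gives $I\ge cB^{y_j(s)}$. Otherwise $e_p\le s'$, because $e_p\in\Sigma$. Then $y_j(s)=y_j(s')$, and the previous step gives $I\ge Z_j(t_0)\ge cB^{y_j(s)}$. Since $y_j(s)=v_j(s)\ge s$, the step succeeds with probability at least $c$.
- **$s>b_j$.** Here $s'\ge b_j$, so $v_j(s')=s'$ and $v_j(s)=s$. We have $I\ge Z_j(t_0)\ge cB^{s'}$, and the step succeeds with probability at least $cB^{s'-s}$.

The product of these bounds is at least $cB^{b_j-\ell_j}=cB^{-x_j}$. This proves (9).

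Now let $H_0$ be the sure event and $H_j=H_{j-1}\cap G_j\cap\{X_j\le x_j+K_j\}$, with constants $K_j$ to be chosen. Keep the notation $\pi_j$ from Lemma C.1. Assume that $P(H_{j-1})\ge c\pi_{j-1}$, and that $|X_i-x_i|\le C$ on $H_{j-1}$ for all $i<j$. By (9) and Lemma C.1,
$$P(H_{j-1}\cap G_j)\ge c\pi_j,\qquad P(H_{j-1}\cap\{X_j>x_j+K_j\})\le CB^{-K_j}\pi_j.$$
A large constant $K_j$ therefore gives $P(H_j)\ge c\pi_j$.

On $H_j$, stage $j$ is active at time $B^{\ell_j(x)+1}$, so (5) gives $\ell_j(X)\ge\ell_j(x)-n$. As $|b_j(X)-b_j(x)|\le C$, it follows that $X_j\ge x_j-C$. This completes the induction.

The required event is $H_n$. On it, a stage with $\ell_j=\Lambda(x)$ has at least $\varepsilon_jB^{\Lambda(x)}$ spikes at each of more than $B^{\Lambda(x)}$ times. ∎

**Theorem C.3.** *For a feed-forward circuit in the branching limit,*
$$P(S>k)\asymp k^{1-\tau}(\log k)^\kappa,\qquad P(D>t)\asymp t^{-2(\tau-1)}(\log t)^\kappa.$$

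*Proof.* Put $L=\lceil\frac12\log_Bk\rceil$. By Lemma C.1 and Markov's inequality,
$$P(S>k)\le C\sum_xB^{-|x|}\min\big(1,B^{2\Lambda(x)}/k\big)\le CQ(L)+\frac Ck\sum_{0\le l<L}B^{2l}Q(l)\le CQ(L).$$
The last step uses Lemma A.2 and $1/\lambda<2$. Each outcome belongs to a bounded number of the events of Lemma C.2, because $X$ determines $x$ up to a bounded error. Hence $P(S>k)\ge cQ(L+C)$.

In the same way, using (5) for the upper bound,
$$cQ(\log_Bt)\le P(D>t)\le CQ(\log_Bt-n).$$
Now apply Lemma A.2. ∎

**From tails to point probabilities**

Put $Y(t)=|Z(t)|$, $\Phi(t)=\sum_jF_j(Z(t))$ and $V(t)=\sum_{u\le t}(Y(u)+\Phi(u))$. We use the standard random time change (see [11]). By (1), the total activities can be generated as successive increments of one unit-rate Poisson process $\Pi$, with the spikes assigned to stages multinomially. This gives
$$\sum_{u\le t+1}Y(u)=Y(0)+\Pi(V(t)).\tag{11}$$

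Let $\rho_j$ be the first time at which $F_1,\dots,F_j$ all vanish. From then on no silent stage among $1,\dots,j$ is reactivated, so these inputs remain zero. Put $\rho=\rho_n$ and $U=\sum_{t<\rho}Y(t)$.

**Lemma C.4.** $P(S\le k,\ U>k/2)\le Ck^{-3}$.

*Proof.* Let $k$ be large. By the exponential maximal inequality, outside an event of probability $O(k^{-3})$ we have $|\Pi(w)-w|\le k^{0.51}$ for all $w\le2k$. Assume this, and assume $S\le k$. Then (11) forces $V(t)\le2k$ for all $t$, and therefore
$$\Big|Y(t+1)-Y(0)-\sum_{u\le t}\Phi(u)\Big|\le k^{0.51}.$$
Taking $t$ after extinction gives $\sum_u\Phi(u)\le k^{0.51}$. It follows that $Y(t)\le3k^{0.51}$ for all $t$.

Put $h=\lceil k^{1/4}\rceil$ and note that $\rho_1=0$. For $\rho_{j-1}\le t<\rho_j$, some monomial of $F_j$ is positive. If all its factors exceed $h$, then $\Phi(t)\ge ch$, which can happen at most $Ck^{0.26}$ times. Otherwise $0<Z_i(t)\le h$ for some $i<j$.

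Stage $i$ has no input after $\rho_{j-1}$. By (4), from any state in $(0,h]$ it dies within $4h$ steps with probability at least 1/2. By the strong Markov property, it makes more than $4hm$ visits to $(0,h]$ after $\rho_{j-1}$ with probability at most $2^{-m}$.

Take $m=\lceil k^{0.01}\rceil$. Outside a further event of probability $O(k^{-3})$, we obtain $\rho\le Ck^{0.26}$ and $U\le Ck^{0.77}\le k/2$. ∎

**Theorem C.5.** *For a feed-forward circuit in the branching limit, $P(S=k)\asymp k^{-\tau}(\log k)^\kappa$.*

*Proof.* Given the history up to $\rho$, the variable $S-U$ is the total size of $a=Y(\rho)$ independent critical Poisson families. By the Borel–Tanner formula [10], it equals $m\ge1$ with probability
$$\beta(a,m)=a\,\frac{e^{-m}m^{m-1}}{m!}\prod_{i=0}^{a-1}\Big(1-\frac im\Big)_+.$$
The fraction is of order $m^{-3/2}$, and the product is non-decreasing in $m$. Hence $\beta(a,m')\le C(m/m')^{3/2}\beta(a,m)$ for $m'\le m$ and all $a$.

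For $k'\le k$, apply this with $m'=k'-U$ and $m=k-U$ on the event $U\le k'/2$. Together with Lemma C.4, it gives
$$P(S=k')\le C(k/k')^{3/2}P(S=k)+Ck'^{-3}.\tag{12}$$
Averaging (12) over $k\in(k',2k']$ and using Theorem C.3 proves the upper bound.

By Theorem C.3 there is $\delta>0$ such that $P(\delta k<S\le k)\ge P(S>k)$ for large $k$. Summing (12) over $k'\in(\delta k,k]$ gives $P(S>k)\le CkP(S=k)+Ck^{-2}$. This proves the lower bound. ∎

### D. The spectrum for a given degree

Fix $d\ge1$. Define $\gamma_0=1$ and $\gamma_m=(\gamma_{m-1}+d-1)/(d+1)$, so that
$$\gamma_m=1-\frac1d+\frac1{d(d+1)^m}.$$
Let $g_j=\min\{|x|:\ell_j(x)\ge1\}$. Then $g_j\le1$, and $1/\lambda=\min_jg_j$ by homogeneity.

Suppose that a monomial $p$ of $F_j$ involves exactly $a$ distinct stages. Let $x$ be the sum of their minimizers. By monotonicity $e_p\ge1$, and $v_i(1)\ge1$ for each of these stages. Thus $\ell_j(x)\ge a+1$, and
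$$g_j\le\frac1{a+1}\sum_{i:\,p_i>0}g_i.\tag{13}$$

We call a circuit *thin* if each of its monomials is a product of $d$ distinct variables of the following form. One variable is the *main factor*. The other $d-1$ variables, the *side factors*, belong to sources that are not ancestors of the main factor in the graph.

**Lemma D.1.** *A feed-forward circuit of degree at most $d$ with $1/\lambda>1-1/d$ is thin.*

*Proof.* Every $g_j$ exceeds $1-1/d$. By (13) we have $g_j\le a/(a+1)$, which forces $a=d$ for every monomial. Consequently $g_j\le d/(d+1)$ for every driven stage. If a monomial of $F_j$ contained two driven stages, (13) would give
$$g_j\le1-\frac{d+3}{(d+1)^2}\le1-\frac1d.$$
So each monomial contains at most one driven stage. We take it as the main factor, and choose arbitrarily if there is none.

Suppose that a side factor $u$ of a monomial of $F_j$ is an ancestor of its main factor. Follow a path from $u$ through the main factor to $j$. At $j$ select the given monomial. At each earlier driven stage of the path, select a monomial containing the preceding vertex.

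If the first selected monomial contains a driven stage, extend the chain backwards to that stage and select any of its monomials. Continue until a monomial consisting only of sources is reached. We obtain driven stages $j_1\to\dots\to j_m=j$. Their selected monomials contain $(d-1)m+1$ occurrences of sources, and $u$ occurs at least twice.

Put $x=1$ on these sources and $x=0$ elsewhere, so that $|x|\le(d-1)m$. Induction along the chain gives $v_{j_r}(1)\ge dr+1$. Hence $g_j\le(d-1)m/(dm+1)\le1-1/d$, a contradiction. ∎

**Lemma D.2.** *In a thin feed-forward circuit, $g_j=\gamma_{h(j)}$, where $h(j)$ is the number of edges in a longest path ending at $j$.*

*Proof.* The bound $g_j\le\gamma_{h(j)}$ follows from (13) by induction along a longest path.

For the converse, let $w_j$ be the sum of the coordinates of $x$ over $j$ and its ancestors. We prove by induction that $\gamma_{h(j)}\ell_j\le w_j$. For a source this is an equality.

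For a driven stage put $h=h(j)$. Take a monomial $p$ attaining $b_j$, with main factor $i$, and put $e=e_p\le\ell_i$. Each side factor $u$ satisfies $v_u(e)=e\le x_u$. Hence $\ell_j\le de+\ell_i+x_j$. The recursion for $\gamma_h$ now gives
$$\begin{aligned}\gamma_h\ell_j&\le\gamma_{h-1}\ell_i+(d-1)e-(\gamma_{h-1}-\gamma_h)(\ell_i-e)+\gamma_hx_j\\&\le w_i+\sum_{u\text{ side}}x_u+x_j\ \le\ w_j.\end{aligned}\tag{14}$$
The second inequality uses $\gamma_{h-1}\le\gamma_{h(i)}$. The third uses that no side factor is counted in $w_i$. ∎

**Theorem D.3.** *The values of $\tau$ for feed-forward circuits of degree at most $d$ form exactly the set (3). Each value is attained with $\kappa=0$.*

*Proof.* By Lemmas A.2, D.1 and D.2, either $1/\lambda$ is a rational in $(0,1-1/d]$, or it equals some $\gamma_m$. Thus $\tau$ belongs to (3). We now construct a circuit for each value. All input strengths may be chosen arbitrarily, so we omit them.

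**i. Isolated values.** Take a path with $m$ edges that starts at a source. The input of each later stage is the product of its predecessor and $d-1$ sources used nowhere else. This circuit is thin, so $1/\lambda=\gamma_m$.

At a maximizer of $\Lambda$ on $\{|x|=1\}$, equality must hold throughout (14) at the last stage. For $m\ge1$ this forces $x_j=0$, and $x_u=e=\ell_i$ for every side factor. It also forces $\gamma_{m-1}\ell_i=w_i$ at the predecessor. By induction $x$ is determined up to scale, so $\kappa=0$.

**ii. The dense part.** Let $d\ge2$, and let $q/m\in(0,1]$ be a fraction in lowest terms. Take $q$ disjoint groups of $d-1$ sources. Let $P_1,\dots,P_q$ be the products of the variables in these groups, and extend periodically by $P_{r+q}=P_r$. Add $m$ driven stages, which we label $1,\dots,m$ separately from the sources, with
$$F_1=P_1,\qquad F_r=z_{r-1}P_r\quad(2\le r\le m).$$
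We claim that $\lambda$ equals
$$\lambda_*=\frac{dm}{(d-1)q}>1.$$

Put $x=1$ on the sources and $x=0$ elsewhere. Then $|x|=(d-1)q$, and $v_r(1)\ge dr$ by induction. So $\lambda\ge\lambda_*$.

Now let $x$ be arbitrary, and let $w$ be its total weight on the sources. Write $e_r$ for the value $e_p$ of the monomial $F_r$. By Remark ii, with $v_0=0$,
$$v_r(s)\le d\,(s\wedge e_r)+v_{r-1}(s\wedge e_r)+x_r.$$
Fix $m'\le m$ and put $s_r=\min(e_r,\dots,e_{m'})$. Iterating from $\ell_{m'}=v_{m'}(\infty)$ gives
$$\ell_{m'}\le\sum_{r\le m'}(ds_r+x_r).$$

The $s_r$ are non-decreasing in $r$, and $s_r\le x_u$ for every source $u$ in $P_r$. The last $q'=\min(q,m')$ indices use different groups. Therefore
$$w\ \ge\ (d-1)\sum_{r>m'-q'}s_r\ \ge\ (d-1)\frac{q'}{m'}\sum_{r\le m'}s_r\ \ge\ (d-1)\frac qm\sum_{r\le m'}s_r.\tag{15}$$
It follows that $\ell_{m'}\le\lambda_*w+\sum_rx_r\le\lambda_*|x|$. A source $u$ has $\ell_u\le|x|$. Hence $\lambda=\lambda_*$.

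At a maximizer, all the $x_r$ vanish and (15) consists of equalities. Since either $m>q$ or $m=q=1$, this forces $m'=m$ and $s_1=\dots=s_m$. It also forces every source coordinate to equal this common value. Thus $\kappa=0$.

Finally, $1/\lambda=(1-1/d)\,q/m$ runs through all the rationals in $(0,1-1/d]$. ∎

**Remark.** In the first two examples of Section 3.1, the driven stage has $\ell_3=3\min(x_1,x_2)+x_3$ and $\ell_4=5\min(x_1,x_2,x_3)+x_4$, respectively. So $\lambda=3/2$ and $\lambda=5/3$. The third example is construction ii with $d=2$ and the unreduced fraction $q/m=2/2$, so $\lambda=2$. Its maximizers satisfy $x_3=x_4=0$ and include the segment $x_1\le x_2\le2x_1$. Hence $\kappa=1$.

### E. Finite networks and feedback

**Theorem E.1.** *For a feed-forward circuit, $P(S_N=k)\asymp k^{-\tau}(\log k)^\kappa$, uniformly in $N\ge k^2$.*

*Proof.* Let $k$ be large. We compare the probabilities of a given history of total size $k$ in the finite model and in (1).

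Consider stage $j$ at time $t$. Put $\mu=Z_j(t)+F_j(Z(t))$ and $z=Z_j(t+1)$. Let $a\le k$ be the number of its spikes before time $t$. Let $m$ be the number of its neurons that have not fired by time $t$, so that $N-k+z\le m\le N$.

Given the history, the initial levels of these $m$ neurons are independent and uniform on $N-a$ values. Each therefore fires at time $t+1$ independently with probability $1-e^{-\mu'/N}$, where
$$e^{-\mu'/N}=\Big(1-\frac{Z_j(t)}{N-a}\Big)e^{-F_j(Z(t))/N},\qquad\mu\le\mu'\le(1+Ck/N)\mu.$$

If $\mu=0$, the two transitions agree. Otherwise the ratio of the binomial to the Poisson probability is
$$\frac{m(m-1)\cdots(m-z+1)}{N^z}\left(\frac{N(1-e^{-\mu'/N})}{\mu}\right)^z e^{\mu-\mu'(m-z)/N}.$$
The base of the middle factor lies between $e^{-\mu/N}$ and $1+Ck/N$. As $z\le k$, the logarithm of the ratio is $O((z+\mu)k/N)$.

Over the whole history, the $z$ sum to at most $k$, and the $\mu$ sum to $V=V(\infty)\ge k$. Since $N\ge k^2$, the ratio for the history lies between $e^{-CV/k}$ and $e^{CV/k}$. Histories with $V\le2k$ thus have comparable probabilities in the two models.

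For $w\ge2k$, (11) and Chernoff's bound give
$$P(S=k,\ V>w)\le P(\Pi(w)\le k)\le e^{-w/8}.$$
So the remaining histories contribute $O(e^{-k/8})$ in both models. Theorem C.5 completes the proof. ∎

**Theorem E.2.** *If the graph of a circuit contains a directed cycle, then in the branching limit $P(S>k)\ge c(\log k)^{-n}$ for large $k$.*

*Proof.* Over any fixed number of steps, with positive probability every stage with a positive mean in (1) fires. On this event the set of active stages is non-decreasing, and it contains the active set of every other possible history. So with positive probability all stages are active at some fixed time. We restart from that time.

Mark one spike in each stage, together with its descendants inside that stage. The marked families are independent critical branching processes. By the second moment method, they all survive $T$ steps with probability at least $(T+1)^{-n}$. Condition on marked histories with this property.

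Let $\phi$ be the smallest input strength. Up to time $T$ every activity is at least 1, so $F_j(Z)\ge\phi Z_i$ for every edge $i\to j$. Let $W(t)$ count the unmarked spikes in the stages of a simple cycle. For $t<T$, the variable $W(t+1)$ is conditionally Poisson with mean at least $(1+\phi)W(t)+\phi$.

Hence $W$ dominates a supercritical branching process with immigration, started from zero. At time $T$ this process has mean $(1+\phi)^T-1$, and its second moment is at most a constant times the squared mean. Take $T=\lceil C\log k\rceil$ with $C$ large. The Paley–Zygmund inequality gives $W(T)>k$ with conditional probability at least $c$. ∎
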